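\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title{Online Learning of Kalman Filtering:\\
A Short Proof of the Regret Bound for State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ye, Zhang, Chi, Du and Hu on learning the
Kalman filter of an unknown linear system. Their algorithm queries a noisy measurement of
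the state once every $\tau$ steps, and they bound its regret over $T$ steps by
$\tau+\sqrt T$, up to logarithmic factors. Our proof conditions on the state trajectory and
collects all stochastic errors of a block in one quadratic function with negative mean.
A telescoping sum and a single concentration step then suffice. The algorithm, its
parameters and the assumptions are unchanged. The resulting bound is stronger: the
$\sqrt T$ term disappears, and the other term improves by a factor $\log^2T$.
\end{abstract}

\section{Introduction}
The Kalman filter is the best mean-square predictor of the state of a linear system with
Gaussian noise, but computing it requires the system matrices. For predicting the
\emph{output} one can do without them: regression on past outputs has regret
polylogarithmic in the horizon $T$ \cite{ghai,tsiamis}. The \emph{state} is harder, because
the outputs do not determine its coordinates. Ye, Zhang, Chi, Du and Hu \cite{ye} therefore
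allow one noisy measurement of the state, at a random time, in each block of $\tau$ steps.
Their main theorem \cite[Theorem~5.2]{ye} says that, if $\tau$ is at least the filter length
$h=\Theta(\log T)$, online gradient descent has regret
\begin{equation}\label{eq:old}
\CO\big(\tau(\log^4T)\log(T/\tau)+\sqrt T\log^2T\big)
\end{equation}
with high probability against the time-varying Kalman filter.

Their proof, the only one we know, passes from conditional costs at the query times to
realized costs at those times, then to expected costs at all times, and finally to realized
costs at all times. It uses three separate concentration arguments. A perturbation analysis
of matrix products then compares the time-varying and steady-state filters. This raises a
question: \emph{can all the randomness be handled in one step, and is the $\sqrt T$ term
needed?} Our contributions are the following.
\begin{itemize}
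\item {\bf One concentration step.} Given the state trajectory, the outputs are independent
over time. The errors due to the query time, the query noise and the random curvature add up
to one quadratic function per block. We bound their sum from its first two conditional
moments, without separating the three errors.
\item {\bf Kalman filter comparison without perturbation theory.} A one-line induction and
Pythagoras' theorem compare the two filters. No estimate on the time-varying gains or their
products is needed.
\item {\bf A stronger bound.} We obtain $\CO((\tau+h)(\log^2T)(1+\log(T/\tau)))$ for every
$1\le\tau\le T$. The case $\tau=1$ also gives the $\CO(\log^4T)$ output regret of
\cite[Theorem~4.1]{ye}, after a necessary correction to the step size stated there.
\end{itemize}

{\bf Related Work.} The model, the algorithm, the truncated comparator and the use of
measurement noise as the source of curvature are taken from \cite{ye}. Gradient descent over
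truncated filters appears earlier in \cite{kozdoba}. Our other tools are also known. The
telescoping sum is due to Hazan, Agarwal and Kale \cite{hak}, and paying for martingale
variance with curvature follows Kakade and Tewari \cite{kt}. Delaying a slowly moving iterate
and splitting time into residue classes is the method of Agarwal and Duchi \cite{ad}.
Simchowitz, Singh and Hazan \cite{ssh} use that method for conditionally strongly convex
costs, in the closest precursor of \cite{ye} and of this paper. A random time as an unbiased
sample of a block appears in \cite{ak}, and products of quadratic factors in place of
exponentials in \cite{catoni,wr}. Our Riccati induction is the value iteration argument of
Lincoln and Rantzer \cite{lr}, and our bound on the steady-state filter coefficients is the
Lyapunov argument of \cite{ckm,ye}. What is new is the conditioning and the choice of block
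function that let these tools apply at once. We use only textbook facts without proof.

{\bf Notations.} We write $\norm\cdot$ for the Euclidean or spectral norm, and
$\norm\cdot_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.
The relation $a\lesssim b$ means $a\le cb$, where $c$ is a polynomial in the parameters
$n,p,\bar\sigma,\alpha_0^{-1},\alpha_1,\psi,\kappa_A/(1-\gamma_A),\tr\tilde V$ introduced
below. As in \cite{ye}, $\CO(\cdot)$ also hides polynomial factors in $\log(1/\delta)$.

\section{Problem Formulation and Preliminaries}
The state $x_t\in\R^n$, the output $y_t\in\R^p$ and the queried measurement $\tilde x_t$ obey
\[
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad \tilde x_t=x_t+\tilde v_t,\qquad x_0=0.
\]
The noises $w_t\sim\CN(0,W)$, $v_t\sim\CN(0,V)$ and $\tilde v_t\sim\CN(0,\tilde V)$,
$t\ge0$, are all independent. We make the assumptions of \cite{ye}.

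\begin{assumption}
We have $\alpha_0I\preceq W,V\preceq\alpha_1I$ with $\alpha_0>0$, $\norm C\le\psi$, and
$\norm{A^s}\le\kappa_A\gamma_A^s$ for all $s\ge0$, where $0<\gamma_A<1$.
\end{assumption}

The map from $w=(w_t)_{t\ge0}$ to the states is a convolution of operator norm at most
$\sum_s\norm{A^s}\le\kappa_A/(1-\gamma_A)$. Hence
\begin{equation}\label{eq:cov}
\norm{\operatorname{Cov}(x_0,\dots,x_{T-1},y_0,\dots,y_{T-1})}\lesssim1.
\end{equation}

{\bf Kalman filter.} We recall some standard facts \cite[Chapters~3 and~4]{am}. The
estimator $\hat x_{t+1}=(A-K_tC)\hat x_t+K_ty_t$ with $\hat x_0=0$ has error covariances
$P_0=0$ and $P_{t+1}=\Phi(K_t,P_t)$, where
\[
\Phi(K,P)=(A-KC)P(A-KC)^\top+KVK^\top+W.
\]
For $P\succeq0$, the gain $K(P)=APC^\top(CPC^\top+V)^{-1}$ minimizes $\Phi(\cdot,P)$ in the
order $\preceq$. Using this gain at each step gives the Kalman filter
$\hat x_t^{\tt KF}=\E[x_t\mid y_0,\dots,y_{t-1}]$, with error covariance $\Sigma_t$ and gain
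$L_t=K(\Sigma_t)$. The equation $\Sigma=\Phi(K(\Sigma),\Sigma)$ has a unique solution
$\Sigma\succeq0$. The constant gain $L=K(\Sigma)$ gives the steady-state filter
$\hat x_t^{\tt SK}$.

\subsection{Truncated Filters}
Fix $T\ge2$ and a known bound $\bar\sigma\ge\norm\Sigma$. Following \cite{ye}, put
\[
\kappa=\sqrt{\frac{\bar\sigma}{\alpha_0}},\qquad
\gamma=1-\frac{\alpha_0}{2\bar\sigma},\qquad
h=\Big\lfloor\frac{\log T}{\log(1/\gamma)}\Big\rfloor,\qquad
R=\sqrt{\min\{n,p\}}\,\frac{\kappa^2}{1-\gamma}.
\]
Since $\Sigma\succeq W$, we have $1/2\le\gamma<1$. Thus $1\le h\lesssim\log T$ and
$\gamma^h\le2/T$. Let $z_t\in\R^{ph}$ stack $y_{t-1},\dots,y_{t-h}$, with $y_s=0$ for $s<0$.
A filter is a matrix in $\K=\{M\in\R^{n\times ph}:\norm M_F\le R\}$, and its estimate of
$x_t$ is $Mz_t$. The truncated steady-state filter is
\[
M^\star=\begin{bmatrix}L&FL&\cdots&F^{h-1}L\end{bmatrix},\qquad F=A-LC.
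\]
The next lemma, proved in Appendix~\ref{app:prelim}, compares it with the Kalman filter.

\begin{lemma}\label{lem:kf}
We have $M^\star\in\K$. Moreover, $d_t=M^\star z_t-\hat x_t^{\tt KF}$ satisfies
$\E\norm{d_t}^2\lesssim\varepsilon_t^2$, where $\varepsilon_t=\gamma^t+1/T$.
\end{lemma}

\subsection{Problem Considered}
At time $t$ the learner chooses $M_t\in\K$ from its past observations and pays $f_t(M_t)$,
where $f_t(M)=\norm{x_t-Mz_t}^2$. It never observes $f_t$. A query at time $t$ reveals
$\tilde f_t(M)=\norm{\tilde x_t-Mz_t}^2$. The regret is
\[
{\tt R_x}(T)=\sum_{t=0}^{T-1}\big(f_t(M_t)-\norm{x_t-\hat x_t^{\tt KF}}^2\big).
\]

\section{Cost Functions of the State Estimation Problem}
One random variable controls every Lipschitz constant in the proof. Define
\[
\zeta_t=(z_t,\,x_t,\,\tilde v_t,\,d_t/\varepsilon_t),\qquad
Q=\max_{0\le t<T}\norm{\zeta_t}^2,\qquad \Gamma=(8R+4)Q+\alpha_0R.
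\]
We have $\nabla\tilde f_t(M)=2(Mz_t-x_t-\tilde v_t)z_t^\top$, and $\nabla f_t$ is the same
without $\tilde v_t$. So for $t<T$ and $M\in\K$,
\begin{equation}\label{eq:grad}
\norm{\nabla f_t(M)}_F,\ \norm{\nabla\tilde f_t(M)}_F\le(2R+2)Q\le\Gamma,\qquad
\norm{\nabla^2\tilde f_t}\le2Q.
\end{equation}
Write $\E_w=\E[\,\cdot\mid w]$ for expectation given the whole process noise, or
equivalently the whole state trajectory. The following Gaussian moment bound is proved in
Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:G}
For each $\delta\in(0,1)$ there is a deterministic $G\lesssim\log(T/\delta)$ such that, with
probability at least $1-\delta/2$, both $\Gamma\le G$ and $\E_w\Gamma^2\le G^2$.
\end{lemma}

\section{Learning Kalman Filtering for State Estimation}
\subsection{Online Learning Algorithm}
The algorithm is \cite[Algorithm~2]{ye}, with the parameters of \cite[Theorem~5.2]{ye}.
Here $\Pi_\K$ is the Frobenius projection onto $\K$.

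\begin{quote}
{\bf Algorithm 1.} Start from $M_0=0$. For $j=0,1,\dots$, draw $t_j$ uniformly from the
block $B_j=\{j\tau,\dots,(j+1)\tau-1\}$, independently of everything else. At each
$t\in B_j$, output $M_tz_t$. If $t\ne t_j$, keep $M_{t+1}=M_t$. If $t=t_j$, query
$\tilde x_t$ and set
\[
M_{t+1}=\Pi_\K\big(M_t-\eta_j\nabla\tilde f_t(M_t)\big),\qquad
\eta_0=0,\quad \eta_j=\frac{2}{\alpha_0j}\ \ (j\ge1).
\]
\end{quote}

\begin{theorem}\label{thm:main}
Let $T\ge2$, $1\le\tau\le T$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
Algorithm~1 satisfies
\[
{\tt R_x}(T)\lesssim(\tau+h)\Big(\log\frac T\delta\Big)^2
\Big(1+\log\frac T\tau+\log\frac1\delta\Big).
\]
In particular, ${\tt R_x}(T)=\CO\big(\tau(\log^2T)(1+\log(T/\tau))\big)$ when $\tau\ge h$.
\end{theorem}

{\bf Relation to the original bound.} For $h\le\tau\le T/2$, the theorem implies
\eqref{eq:old} as written. For larger $\tau$, the factor $\log(T/\tau)$ in \eqref{eq:old}
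is to be read as $1+\log(T/\tau)$, as in its proof \cite[Lemma~5.5]{ye}, and the implication
holds again. This reading is forced, since for $\tau=T$ the algorithm always outputs $0$.

\subsection{Proof of Theorem~\ref{thm:main}}
{\bf Notations used in this proof.} Let $J=\lfloor T/\tau\rfloor$,
$\Lambda=1+\log(T/\tau)$ and $k=\lceil h/\tau\rceil$. In the setting of \cite{ye}, $k=1$.
Sums and products over $j$ run over $k\le j<J$, a range that may be empty. Let
$\theta_j=M_{j\tau}$ and $g_j=\nabla\tilde f_{t_j}$. Then
$\theta_{j+1}=\Pi_\K(\theta_j-\eta_jg_j(\theta_j))$, and
$M_t\in\{\theta_j,\theta_{j+1}\}$ for $t\in B_j$. The projection is nonexpansive, so by
\eqref{eq:grad} the total movement is
\begin{equation}\label{eq:path}
D=\sum_{i=0}^{J-1}\norm{\theta_{i+1}-\theta_i}_F\le\frac{2\Gamma\Lambda}{\alpha_0}.
\end{equation}

{\bf Regret decomposition.} Define $\ell_j$ and $\phi_j$ on $\K$ by
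\begin{align*}
\ell_j(M)&=\langle g_j(M),M-M^\star\rangle-\frac{\alpha_0}{4}\norm{M-M^\star}_F^2,\\
\phi_j(M)&=\frac1\tau\sum_{t\in B_j}\big(f_t(M)-f_t(M^\star)\big)-\ell_j(M).
\end{align*}
Gradient descent controls $\ell_j$ on every sample path, and $\phi_j$ holds everything else.
Clearly $\phi_j(M^\star)=0$. Also $\phi_j$ is $\Gamma$-Lipschitz on $\K$, because
\eqref{eq:grad} and $\norm{M-M^\star}_F\le2R$ give
\[
\norm{\nabla\phi_j(M)}_F\le2(2R+2)Q+2Q\cdot2R+\alpha_0R=\Gamma.
\]

At most $(k+1)\tau$ times $t<T$ lie outside $B_k,\dots,B_{J-1}$, and at each of them
$f_t(M_t)-f_t(M^\star)\le2R\Gamma$. Inside these blocks, replacing $M_t$ by $\theta_j$ costs
at most $\tau\Gamma D$ in total. Replacing $\tau\phi_j(\theta_j)$ by
$\tau\phi_j(\theta_{j-k})$ costs at most $k\tau\Gamma D$ in total. Therefore
\begin{equation}\label{eq:decomp}
\sum_{t=0}^{T-1}\big(f_t(M_t)-f_t(M^\star)\big)
\le(k+1)\tau\Gamma(2R+D)+\tau\sum_j\ell_j(\theta_j)+\tau\sum_j\phi_j(\theta_{j-k}).
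\end{equation}

{\bf Online optimization regret.} Put $a_j=\norm{\theta_j-M^\star}_F^2$. Since
$M^\star\in\K$,
\[
a_{j+1}\le a_j-2\eta_j\langle g_j(\theta_j),\theta_j-M^\star\rangle+\eta_j^2\Gamma^2.
\]
With $\eta_j=2/(\alpha_0j)$, this reads
$\ell_j(\theta_j)\le\frac{\alpha_0}{4}\big((j-1)a_j-ja_{j+1}\big)+\Gamma^2/(\alpha_0j)$.
We sum, and use $a_k\le4R^2$ and $\alpha_0R\le\Gamma$, to get
\begin{equation}\label{eq:ogd}
\sum_j\ell_j(\theta_j)\le(k-1)\alpha_0R^2+\frac{\Gamma^2\Lambda}{\alpha_0}
\le\frac{k\Gamma^2\Lambda}{\alpha_0}.
\end{equation}
The last sum in \eqref{eq:decomp} is the only one that needs concentration.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, both $\Gamma\le G$ and
\[
\sum_j\phi_j(\theta_{j-k})\le\frac{2(k+1)G^2}{\alpha_0}\log\frac2\delta.
\]
\end{lemma}
\begin{proof}
Condition on a value of $w$ for which $\E_w\Gamma^2\le G^2$. First fix a deterministic
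$M\in\K$, and let $\Delta=M-M^\star$. Averaging over $t_j$ and the query noise turns $g_j(M)$
into $\frac1\tau\sum_{t\in B_j}\nabla f_t(M)$. Since $f_t$ is quadratic,
\[
f_t(M)-f_t(M^\star)-\langle\nabla f_t(M),\Delta\rangle=-\norm{\Delta z_t}^2.
\]
If $j\ge k$ and $t\in B_j$, then $t\ge h$, so the covariance of $z_t$ given $w$ is
$I_h\otimes V\succeq\alpha_0I$. Hence
\[
\E_w\phi_j(M)=\frac{\alpha_0}{4}\norm\Delta_F^2-\frac1\tau\sum_{t\in B_j}\E_w\norm{\Delta z_t}^2
\le-\frac{3\alpha_0}{4}\norm\Delta_F^2.
\]
Also $|\phi_j(M)|\le\Gamma\norm\Delta_F$, so $\E_w[\phi_j(M)^2]\le G^2\norm\Delta_F^2$. With
$\lambda=\alpha_0/(2G^2)$, it follows that
\begin{equation}\label{eq:onestep}
\E_w\big[1+\lambda\phi_j(M)+\lambda^2\phi_j(M)^2\big]\le1\qquad\text{for all }M\in\K.
\end{equation}

Given $w$, the block variables $\omega_i=(t_i,(v_t,\tilde v_t)_{t\in B_i})$ are independent.
The function $\phi_j$ depends only on $\omega_{j-k},\dots,\omega_j$, because $k\tau\ge h$.
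The point $\theta_{j-k}$ depends only on the $\omega_i$ with $i<j-k$. Set
\[
X_j=\lambda\phi_j(\theta_{j-k}),\qquad Y_j=1+X_j+X_j^2>0.
\]
Then $Y_j$ is a function of $\omega_0,\dots,\omega_j$, and \eqref{eq:onestep} gives
$\E_w[Y_j\mid\omega_i,\ i<j-k]\le1$. By successive conditioning, the product of the $Y_j$
over any one residue class modulo $k+1$ has mean at most $1$. The geometric mean of these
$k+1$ products is at most their arithmetic mean. So Markov's inequality gives
\[
\prod_jY_j\le(2/\delta)^{k+1}
\]
with conditional probability at least $1-\delta/2$.

By Lemma~\ref{lem:G}, this inequality and $\Gamma\le G$ hold together with unconditional
probability at least $1-\delta$. In that case $|X_j|\le2\lambda RG=\alpha_0R/G\le1$. Since
$e^u\le1+u+u^2$ for $|u|\le1$, we conclude that
$\sum_jX_j\le\sum_j\log Y_j\le(k+1)\log(2/\delta)$.
\end{proof}

{\bf Truncation and steady-state regret.} We have
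$x_t-\hat x_t^{\tt KF}=(x_t-M^\star z_t)+d_t$. Expanding the square gives
\begin{equation}\label{eq:trunc}
f_t(M^\star)-\norm{x_t-\hat x_t^{\tt KF}}^2\le2\norm{x_t-M^\star z_t}\,\norm{d_t}
\le2(1+R)Q\varepsilon_t\le\Gamma\varepsilon_t,
\end{equation}
and $\sum_{t<T}\varepsilon_t\le2/(1-\gamma)$.

{\bf Overall regret upper bound.} Insert \eqref{eq:path}, \eqref{eq:ogd} and
Lemma~\ref{lem:conc} into \eqref{eq:decomp}, and add the sum of \eqref{eq:trunc} over $t$.
Using $R\le G/\alpha_0$ and $(k+1)\tau\le2\tau+h$, we find that with probability at least
$1-\delta$,
\[
{\tt R_x}(T)\le\frac{(2\tau+h)G^2}{\alpha_0}\Big(5\Lambda+2\log\frac2\delta\Big)
+\frac{2G}{1-\gamma}.
\]
The theorem follows because $G\lesssim\log(T/\delta)$. \qed

\section{Extensions and Further Comparisons}
This section concerns the other two theorems of \cite{ye}. Theorem~\ref{thm:main} does not
depend on it.

\subsection{Output Estimation}
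Algorithm~1 of \cite{ye} is our Algorithm~1 with $\tau=1$, with $y_t$ in place of both $x_t$
and $\tilde x_t$, and with $\K$ the ball of radius $R=\sqrt p\,\psi\kappa^2/(1-\gamma)$ in
$\R^{p\times ph}$. Call its iterates $N_t$. Its regret is
${\tt R_y}(T)=\sum_{t<T}(\norm{y_t-N_tz_t}^2-\norm{y_t-C\hat x_t^{\tt KF}}^2)$.

\begin{corollary}
With $\eta_0=0$ and $\eta_t=2/(\alpha_0t)$, we have ${\tt R_y}(T)=\CO(\log^4T)$ with
probability at least $1-\delta$.
\end{corollary}
\begin{proof}
In $f_t$, $\zeta_t$ and the proof above, replace
$x_t,\tilde v_t,M^\star,\hat x_t^{\tt KF},d_t$ by
$y_t,0,CM^\star,C\hat x_t^{\tt KF},Cd_t$. Lemma~\ref{lem:kf} carries over because
$\norm C\le\psi$, and Lemma~\ref{lem:G} by \eqref{eq:cov}. Given $w$, the new target $y_t$
is a function of $\omega_j$ for $t\in B_j$, so the independence used in
Lemma~\ref{lem:conc} still holds. The other steps do not depend on the target. The bound of
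Theorem~\ref{thm:main} with $\tau=1$ gives the claim.
\end{proof}

Theorem~4.1 of \cite{ye} states this rate for the smaller step size
$2/(\alpha_0t\log^2T)$. Those steps sum to $\CO(1/\log T)$, which is too little movement to
learn the filter. Appendix~\ref{app:step} proves the following.

\begin{proposition}\label{prop:step}
Take the scalar system $A=1/2$, $C=W=V=1$, with $\alpha_0,\psi,\bar\sigma$ fixed. If
$\eta_0=0$ and $\eta_t=2/(\alpha_0t\log^2T)$, then $\P({\tt R_y}(T)\ge T/20)\to1$ as
$T\to\infty$.
\end{proposition}

\subsection{State Estimation without Queries}
Theorem~5.1 of \cite{ye} uses changes of coordinates to give a linear lower bound when there
are no queries. For the order of the expected regret, a change of sign is enough. The systems
$(A,C)$ and $(A,-C)$, driven by $w$ and $-w$, have equal outputs and opposite states. For an
estimator $\hat x_t$ that sees only past outputs, the average of the two expected regrets is
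therefore $\sum_t(\E\norm{\hat x_t}^2+\E\norm{\hat x_t^{\tt KF}}^2)$. In the scalar system
above, for $t\ge2$,
\[
\E[(\hat x_t^{\tt KF})^2]\ge\frac{(\E[x_ty_{t-1}])^2}{\E[y_{t-1}^2]}\ge\frac18.
\]
So one of the two expected regrets is at least $(T-2)/8$. We do not treat the constants or
the high-probability form of that lower bound.

\section{Conclusion}
Given the state trajectory, the random query algorithm of \cite{ye} is stochastic gradient
descent on block costs with a finite range of dependence. One telescoping sum and one
concentration step then bound its regret by $\tau$ times a polylogarithmic factor. In
particular, querying an inverse polylogarithmic fraction of the states already gives
polylogarithmic regret.

\appendix
\section{Proofs of Preliminary Results}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:kf}}
Since $1-\gamma^2\le\alpha_0/\bar\sigma$, we have $W\succeq(1-\gamma^2)\Sigma$. The equation
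$\Sigma=F\Sigma F^\top+LVL^\top+W$ then gives $F\Sigma F^\top\preceq\gamma^2\Sigma$ and
$\alpha_0LL^\top\preceq\Sigma$. As $\alpha_0I\preceq\Sigma\preceq\bar\sigma I$, it follows
that $\norm{F^s}\le\kappa\gamma^s$ and $\norm L\le\kappa$. Hence
$\norm{M^\star}_F\le\sum_{s\ge0}\norm{F^sL}_F\le R$.

Next we show $\Sigma_t\succeq(1-\gamma^{2t})\Sigma$. This holds for $t=0$. If it holds for
$t$, then with $c=\gamma^{2t}$,
\[
\Sigma_{t+1}=\Phi(L_t,\Sigma_t)\succeq(1-c)\Phi(L_t,\Sigma)+cW
\succeq(1-c)\Sigma+c(1-\gamma^2)\Sigma=(1-c\gamma^2)\Sigma.
\]
The error covariance of $\hat x_t^{\tt SK}$ is at most $\Sigma$, because it starts at $0$
and evolves by the monotone map $\Phi(L,\cdot)$, which fixes $\Sigma$. Since
$\hat x_t^{\tt KF}$ is the conditional mean, Pythagoras' theorem gives
\[
\E\norm{\hat x_t^{\tt SK}-\hat x_t^{\tt KF}}^2
=\E\norm{x_t-\hat x_t^{\tt SK}}^2-\tr\Sigma_t\le\gamma^{2t}\tr\Sigma.
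\]
Finally, $M^\star z_t=\hat x_t^{\tt SK}-F^h\hat x_{t-h}^{\tt SK}$, with
$\hat x_s^{\tt SK}=0$ for $s\le0$. Here $\norm{F^h}\le2\kappa/T$, and
$\E\norm{\hat x_s^{\tt SK}}^2\le2\E\norm{x_s}^2+2\tr\Sigma\lesssim1$ by \eqref{eq:cov}.
Thus $\E\norm{d_t}^2\lesssim\gamma^{2t}+T^{-2}\le\varepsilon_t^2$. \qed

\subsection{Proof of Lemma~\ref{lem:G}}
Let $q=\lceil\log(4T/\delta)\rceil\ge2$. Each $\zeta_t$ is a centered Gaussian vector of
dimension $m=ph+3n\lesssim q$. By \eqref{eq:cov} and Lemma~\ref{lem:kf}, each of its four
components has covariance of norm $\lesssim1$. So
$\operatorname{Cov}\zeta_t\preceq\sigma^2I$ for some $\sigma^2\lesssim1$. The $q$th moment of
$\chi^2_m$ is $m(m+2)\cdots(m+2q-2)$. Therefore
\[
(\E Q^q)^{1/q}\le\Big(\sum_{t<T}\E\norm{\zeta_t}^{2q}\Big)^{1/q}
\le T^{1/q}\sigma^2(m+2q)\lesssim q.
\]
Set $G=e(\E\Gamma^q)^{1/q}\lesssim\log(T/\delta)$. Jensen's inequality gives
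$\E[(\E_w\Gamma^2)^{q/2}]\le\E\Gamma^q$. By Markov's inequality, each of the events
$\Gamma>G$ and $\E_w\Gamma^2>G^2$ has probability at most $e^{-q}\le\delta/4$. \qed

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}
Sums run over $0\le t<T$, and $O_\P$, $o_\P$ denote orders in probability. With
$e_t=y_t-\hat x_t^{\tt KF}$,
\[
{\tt R_y}(T)\ge\sum_t(y_t^2-e_t^2)-2\sum_ty_tN_tz_t.
\]
We have $\E y_t^2\to7/3$. Comparison with the predictor $y_{t-1}/2$ gives $\E e_t^2\le9/4$.
The innovations $e_t$ are independent Gaussians. A centered Gaussian vector $y$ satisfies
$\operatorname{Var}(y^\top Sy)\le2\norm{\operatorname{Cov}y}^2\norm S_F^2$, so by
\eqref{eq:cov} each sum $\sum_ty_{t-a}y_{t-b}$ with $a,b\ge0$ has variance $O(T)$, uniformly
in $a$ and $b$. Consequently
\[
\sum_t(y_t^2-e_t^2)\ge\frac T{12}-o_\P(T),\qquad
\Big\|\sum_tz_tz_t^\top\Big\|\le O(T)+O_\P(h\sqrt T)=O_\P(T).
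\]

Let $D_t=\sum_{s<t}\norm{N_{s+1}-N_s}$, so that $\norm{N_t}\le D_t$. The update gives
$D_{t+1}\le(1+2\eta_t\norm{z_t}^2)D_t+2\eta_t|y_t|\norm{z_t}$. Since
$\sum_t\eta_t=O(1/\log T)$ and $\E\norm{z_t}^2=O(\log T)$, Markov's inequality yields
\[
D_T\le\Big(\sum_t2\eta_t|y_t|\norm{z_t}\Big)\exp\Big(\sum_t2\eta_t\norm{z_t}^2\Big)
=O_\P\big((\log T)^{-1/2}\big).
\]
Writing $N_t$ as the sum of its increments and using the Cauchy--Schwarz inequality,
\[
\Big|\sum_ty_tN_tz_t\Big|\le D_T\max_s\Big\|\sum_{t>s}y_tz_t\Big\|
\le D_T\Big(\sum_ty_t^2\Big)^{1/2}\Big\|\sum_tz_tz_t^\top\Big\|^{1/2}=o_\P(T).
\]
Hence ${\tt R_y}(T)\ge T/12-o_\P(T)$. \qed

\end{document}
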